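# The Value of Depth in Hierarchical Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep hierarchical prior lets Thompson sampling share information among many actions. The evidence that depth matters comes from experiments and from comparisons of upper bounds. We determine what each level is worth when the environment is a Gaussian tree whose prior widths grow geometrically with height, as in the main example of Hong et al. (2022a). We prove a Bayes regret lower bound for hierarchical Thompson sampling (HierTS) with *any* model of height $k$, whatever its tree, means, and variances. We prove a second lower bound for *any* policy that is shown only $k$ levels of the true tree. HierTS with a suitably flattened model matches the second bound at every noise level, and the first at low noise, up to logarithmic factors. In the binary example with unit noise, the best regret at height $k$ grows with the horizon $n$ as $n^{(2/3)^k}$ until it saturates. Thus every additional level yields a polynomial gain. With $K$ actions, the height can be reduced from order $\log K$ to order $\log\log K$ at a polylogarithmic cost, and no further.

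## 1. Introduction

In a *multi-armed bandit*, an agent takes one of $K$ actions in each of $n$ rounds and observes a noisy reward. When $K$ is large, the agent must generalize across actions. Hong et al. (2022a) do this with a *deep hierarchy*. The actions are the leaves of a tree, and the parameter of each node is a Gaussian perturbation of the parameter of its parent. Their algorithm, HierTS, is Thompson sampling with this prior. They bound its Bayes regret by $\tilde O(\sqrt{nK})$ and show experimentally that it beats two shallow baselines, TS and FlatTS.

This leaves open whether depth is needed. The baselines might simply be poorly tuned. A model with a few levels, cleverly grouped actions, and unequal variances might do as well as the full tree. The question matters because each level of a taxonomy has to be designed and its variances have to be estimated.

We answer it for trees whose prior widths grow geometrically with height. First, we prove a lower bound for HierTS that holds for all models of height $k$. The main idea is that rewards can influence *when* HierTS tries a new child of a node, but have little influence on *which* child it tries. Second, we prove an information-theoretic lower bound for agents that see only $k$ levels of the true tree. Third, we construct models that attain these rates. Their analysis rests on a confidence bound for a misspecified hierarchical posterior that depends only logarithmically on $K$.

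As an example, take the binary tree in Problem 2 of Hong et al. (2022a), with the unit noise of their experiments. The smallest Bayes regret of HierTS over all models of height $k$ is
$$
\tilde\Theta\Big(\min\Big\{\sqrt K\, n^{(2/3)^k},\ K^{\frac{1}{2(1-(2/3)^k)}}\Big\}\Big).
$$
For long horizons, this is $K^{3/2}, K^{9/10}, K^{27/38},\dots$ for $k=1,2,3,\dots$, while the full tree gives $K^{1/2}$.

## 2. Setting

The environment is a complete $b$-ary tree $\mathcal T$ of height $h\ge1$. Its $K=b^h$ leaves are the actions and have height $0$. We say that $v$ is *below* $u$ if $v$ is $u$ or a descendant of $u$. Fix $q\in(1,b)$. Each node of height $\ell$ has an independent $\mathcal N(0,q^{2\ell})$ *increment*, and $\theta_v$ is the sum of the increments on the path from the root to $v$. In round $t$, the agent takes action $A_t$ and observes $Y_t=\theta_{A_t}+\zeta_t$, with independent noise $\zeta_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. Problem 2 of Hong et al. (2022a) is the case $q=\sqrt2$.

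The *gap* of action $a$ is $\Delta(a)=\max_{a'}\theta_{a'}-\theta_a$. The gap of a node is the smallest gap of an action below it, and the node is *optimal* if its gap is zero. The *Bayes regret* is $\mathcal{BR}(n)=\mathbb E\sum_{t=1}^n\Delta(A_t)$. We set
$$
D=\frac{\log b}{\log q},\qquad \eta=\frac1D,\qquad \alpha=\frac1{1+\eta},\qquad L=\lceil 8\log(2nK)\rceil .
$$
Note that $q^h=K^\eta$. Positive constants $c,C$ depend only on $b$ and $q$. We write $x\lesssim y$ for $x\le CL^Cy$, and $\tilde\Theta$ hides the same factors. Throughout, $1\le k\le h$.

We consider two ways in which an agent can be shallow.

**Shallow models.** A *model of height $k$* is a rooted tree whose leaves are distinct actions and have depth at most $k$. It may omit actions, and it need not resemble $\mathcal T$. Its nodes have independent Gaussian increments with arbitrary means and positive variances, except that the root may be deterministic. The model also specifies a positive noise variance. It may depend on $b,q,h,\sigma,n$, and may be drawn at random independently of $\theta$. In each round, HierTS samples parameters $\theta_{t,v}$ from the posterior of the model and takes the leaf with the largest sample. Both TS and FlatTS use models of height $1$.

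**Shallow information.** A *flattening* of $\mathcal T$ keeps the nodes at heights $h=\ell_0>\dots>\ell_j=0$ and joins each to its nearest kept ancestor. A policy is *$k$-shallow* if it is equivariant under the automorphisms of some flattening with $j\le k$. That is, permuting the mean rewards by an automorphism permutes the law of the action sequence in the same way. This covers every agent that is shown only the flattening, with the children of each node listed in uniformly random order. The agent may know $b,q,h,\sigma,n$ and may use unlimited computation.

## 3. Algorithm

Our algorithm is HierTS with a particular model. We first choose the levels to keep and then set the variances.

### 3.1 Choosing the Levels

Suppose that the agent has found the optimal node at height $\ell$ and seeks the optimal node at height $m<\ell$, without any level in between. There are $b^{\ell-m}$ candidates. Most have gaps of order $q^\ell$, and rejecting one takes about $1+\sigma^2q^{-2\ell}$ rounds. This suggests the cost
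$$
f(\ell,m)=b^{\ell-m}\big(q^\ell+\sigma^2q^{-\ell}\big).
$$
A *plan* with $j\ge0$ steps is a sequence of integers $h=\ell_0>\dots>\ell_j\ge0$. Its *cost* is
$$
\max\big\{f(\ell_0,\ell_1),\dots,f(\ell_{j-1},\ell_j),\ nq^{\ell_j}\mathbb 1\{\ell_j>0\}\big\}.
$$
The last term is the price of stopping above the leaves. Let $\Phi_k$ be the smallest cost of a plan with at most $k$ steps. We always have $\Phi_k\ge q^h$.

### 3.2 Flattened Model

A plan with $k\ge1$ steps defines the following model.

1. For $j<k$, the nodes at depth $j$ are the nodes of $\mathcal T$ at height $\ell_j$.
2. The children of a node at depth $k-1$ are a uniformly random subset of $\min\{b^{\ell_{k-1}},Lb^{\ell_{k-1}-\ell_k}\}$ actions below it. We call these actions *retained*.
3. The increments at depth $j$ are $\mathcal N(0,\beta^2\tau_j^2)$ and the noise variance is $\beta^2\sigma^2$, where
$$
\tau_0=q^h,\qquad \tau_j=q^{\ell_{j-1}}\ \ (j\ge1),\qquad \beta=7(k+1)^2B,\qquad B=\frac{q\sqrt L}{q-1}.
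$$

The posterior of action $a$ in round $t$ is $\mathcal N(\mu_t(a),\beta^2s_t(a)^2)$, where $\mu_t(a)$ and $s_t(a)^2$ are the posterior mean and variance for $\beta=1$. For the plan with no steps, the model has a single, uniformly random leaf. In either case, HierTS with this model is a $k$-shallow policy.

## 4. Analysis

We state four lemmas, then the regret bounds, and then their consequences. The proofs are in the appendices.

### 4.1 Main Ingredients

The first lemma describes the environment. Let $\omega(u)=\max_{a\text{ below }u}|\theta_a-\theta_u|$.

**Lemma 1.** *Let $v$ be a fixed node of $\mathcal T$ at height $\ell$, and let $v_*$ be the optimal node at that height. Then*

*(a) $\mathbb P(\Delta(v)\le xq^\ell)\le Cx^Db^{\ell-h}$ for $x\ge1$;*

*(b) $\mathbb P(0<\Delta(v)\le xq^\ell)\le Cx\,b^{\ell-h}$ for $0<x\le1$;*

*(c) $\mathbb E\,\omega(v_*)^2\le Cq^{2\ell}$.*

The second lemma limits how HierTS discovers actions. A node of a model is *open* once an action below it has been taken, and *closed* before that. The root is open from the start. A round is an *opening at $u$* if its action has not been taken before and $u$ is the lowest open ancestor of that action.

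**Lemma 2.** *Fix a model, an internal node $u$, and an integer $m\ge1$. There are weights $\pi_{u,a}\ge0$ on the leaves below $u$, depending only on the model, $m$, and $n$, such that $\sum_a\pi_{u,a}\le L^2m$ and the following holds. Conditioned on $\theta$ and on the history until $u$ becomes open, HierTS takes $a$ in one of the first $m$ openings at $u$ with probability at most $\pi_{u,a}$.*

The weights do not depend on $\theta$. So the first $m$ openings at a node are hardly better than $m$ blind guesses, whatever has been learned elsewhere. This is clear when the children are exchangeable. Otherwise, the rewards do affect which child is opened, because the value that a new child must beat favors some priors over others. The lemma shows that this effect is worth at most a factor of $L^2$.

The third lemma shows that the cost $f$ is unavoidable.

**Lemma 3.** *Let a policy be equivariant for a flattening with consecutive heights $\ell>\ell'$. For every integer $m\in[\ell',\ell)$,*
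$$
\mathcal{BR}(n)\ge c\min\{nq^m,\ f(\ell,m)\}.
$$

The flattened model is misspecified, so its posterior need not be calibrated. The last lemma shows that it is nearly so.

**Lemma 4.** *Fix a flattened model and fix $\theta$. Let $\xi_v=\theta_v-\theta_{\mathrm{pa}(v)}$, where $\mathrm{pa}(v)$ is the parent in the model, and let $\xi_v=\theta_v$ at the root. Suppose that $|\xi_v|\le B\tau_j$ for every $j$ and every node $v$ at depth $j$. Under any policy that takes only retained actions, with probability at least $1-n^{-3}$,*
$$
|\mu_t(a)-\theta_a|\le\beta s_t(a)\quad\text{for all }t\le n\text{ and all retained }a.\tag{1}
$$

### 4.2 Regret Bounds

The bounds involve two explicit rates,
$$
X_k=\min\Big\{n^{\alpha^k},\ K^{\frac{\eta\alpha^k}{1-\alpha^k}}\Big\},\qquad
X_k'=\min\Big\{n^{\frac1{2-(1-\eta)^k}},\ K^{\frac{\eta}{1-(1-\eta)^k}}\Big\}.
$$

**Theorem 5 (Lower bounds).** *For all $h,n,\sigma,k$:*

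*(a) HierTS with any model of height $k$ has $\mathcal{BR}(n)\ge cL^{-8}q^hX_k$.*

*(b) Any $k$-shallow policy has $\mathcal{BR}(n)\ge c\,\Phi_k$.*

**Theorem 6 (Upper bounds).** *For all $h,n,\sigma,k$:*

*(a) HierTS with the flattened model of a cheapest plan with at most $k$ steps has $\mathcal{BR}(n)\lesssim\Phi_k$.*

*(b) HierTS with the true model has $\mathcal{BR}(n)\lesssim q^h+\sigma^2$.*

**Corollary 7.** *The smallest Bayes regret of a $k$-shallow policy is $\tilde\Theta(\Phi_k)$. Moreover:*

*(a) If $\sigma\le1$, this is $\tilde\Theta(q^hX_k)$. The smallest Bayes regret of HierTS over all models of height $k$ has the same order.*

*(b) If $\sigma=q^h$, this is $\tilde\Theta(q^hX_k')$.*

### 4.3 Regret Saved by Each Level

We now specialize to Problem 2 of Hong et al. (2022a), where $\eta=1/(2\log_2b)$. Both cases of Corollary 7 arise there. Their experiments use $\sigma=1$. Their theoretical discussion uses a constant that they derive for $\sigma\ge q^h$. We let $K\to\infty$ with $\log n=\Theta(\log K)$.

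**Every level helps.** For $b=2$, the optimal exponents are as follows.

| Height $k$ | 1 | 2 | 3 | 4 | $h$ |
|---|---|---|---|---|---|
| Exponent of $n$ before saturation, $\sigma=1$ | 2/3 | 4/9 | 8/27 | 16/81 | 0 |
| Exponent of $K$ after saturation, $\sigma=1$ | 3/2 | 9/10 | 27/38 | 81/130 | 1/2 |
| Exponent of $n$ before saturation, $\sigma=q^h$ | 2/3 | 4/7 | 8/15 | 16/31 | 1/2 |

For $\sigma=1$ and any fixed $k$, one model of height $k+1$ beats all models of height $k$ by a polynomial factor.

**Gain over flat models.** By comparing upper bounds, Hong et al. (2022a) estimate that the hierarchy reduces the regret by a factor of $K^\eta$, about $K^{0.22}$ for $b=5$. Let $n\ge K^{1+\eta}$. Every model of height $1$, including TS and FlatTS, has regret at least $cL^{-8}q^hK$, and $X_1=X_1'=K$. Hence the gain of the true model over the best model of height $1$ is $\tilde\Theta(K)$ for $\sigma=1$ and $\tilde\Theta(K^{1-\eta})$ for $\sigma=q^h$.

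**Necessary height.** Composing a policy with a uniformly random automorphism of $\mathcal T$ makes it $h$-shallow and preserves its Bayes regret. So the Bayes-optimal regret is $\tilde\Theta(\Phi_h)$. For $\sigma=1$, the best model of height $k$ exceeds it by the factor $X_k=K^{\Theta(\alpha^k)}$, up to logarithms. Therefore the height
$$
(1+o(1))\,\frac{\log\log K}{\log(1+\eta)}
$$
is necessary and sufficient for HierTS to be within a polylogarithmic factor of Bayes-optimal. The true tree has height $\log_bK$.

## 5. Related Work

The closest work is Hong et al. (2022a), who introduced the environment and HierTS. Hierarchical priors were also analyzed by Kveton et al. (2021), Hong et al. (2022b), Aouali et al. (2023), and Aouali (2024). These works quantify the benefit of a hierarchy through upper bounds and experiments. Carlsson et al. (2021) analyze a different multi-level Thompson sampler, give lower bounds for a single layer of clusters, and observe empirically that more levels help. Liu and Li (2016) bound the regret of Thompson sampling in terms of the prior mass of the truth. We know of no earlier lower bound that separates consecutive heights, or that covers all hierarchical priors of a given height.

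For $k=1$, our exponent $D/(D+1)$ is the familiar one from bandits with infinitely many arms (Berry et al., 1997; Wang et al., 2008). Subsampling the actions comes from that literature, as does the form of Lemma 1(a). See also Bayati et al. (2020). Our results show how this exponent changes when the pools of arms are nested.

Balancing the costs of a few stages is standard in batched bandits (Perchet et al., 2016; Gao et al., 2019). Our plans resemble the refinement schedule of Feng et al. (2022), who show that order $\log\log n$ batches are necessary and sufficient in Lipschitz bandits. For $\eta=1/2$, the exponent of $n$ in $X_k'$ equals that of finite-armed bandits with $k+1$ batches. Those lower bounds rely on delayed feedback and do not apply here, since our agents adapt in every round.

The proof of Lemma 3 uses the swapping technique for permutation-invariant algorithms (Simchowitz et al., 2017; Katz-Samuels and Jamieson, 2020). Variance inflation and the optimism step in Theorem 6(a) follow Agrawal and Goyal (2013). Theorem 6(b), which serves as our benchmark, uses the probability-matching argument of Russo and Van Roy (2014). Lemma 4 replaces the general confidence sets of Abbasi-Yadkori et al. (2011), whose radius can grow polynomially with the number of nodes.

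## 6. Conclusions

We characterized the Bayes regret attainable with $k$ levels of a geometric Gaussian hierarchy, for every horizon and noise level, up to logarithmic factors. At low noise, no regrouping of the actions and no tuning of the prior lets HierTS make up for a missing level.

Our results have limitations. For large noise and $k\ge2$, the matching lower bound covers $k$-shallow policies. For arbitrary models, we only have Theorem 5(a), which ignores the noise. The power of $L$ in Theorem 6 grows with $D$, and the plan uses the horizon. Finally, we do not cover constant prior widths ($q=1$) or contexts.

## A. Prior and Posterior Estimates

### A.1 Proof of Lemma 1

Let $N=b^{h-\ell}$. By symmetry, $v$ is optimal with probability $1/N$.

**Part (a).** Let $S\ge1$ be the maximum of $N\,\mathbb P(\Delta(v)\le q^\ell)$ over all heights $\ell$. For $x\ge1$, let $i=\lceil\log_qx\rceil$. The ancestor $i$ levels above $v$ has gap at most $\Delta(v)$, so
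$$
\mathbb P(\Delta(v)\le xq^\ell)\le Sb^i/N\le Sbx^D/N.\tag{2}
$$
If there is no such ancestor, then $b^i>N$ and (2) is trivial. It remains to show that $S\le C$.

Let $v$ be a non-root node with increment $q^\ell Z$. Then $\Delta(v)=q^\ell(T-Z)_+$, where $T$ is independent of the standard normal $Z$. Since $\mathbb P(Z\ge0)=1/2$, (2) gives
$$
\mathbb P(T\le z)\le 2Sb\max\{z,1\}^D/N\quad\text{for all }z.\tag{3}
$$
For $x>0$, a Gaussian change of measure gives
$$
\mathbb P(\Delta(v)\le xq^\ell)=\mathbb P(T\le Z+x)=\mathbb E\big[\mathbb 1\{T\le Z\}e^{xZ-x^2/2}\big].\tag{4}
$$
Choose a constant $y\ge1$ with $2b\,\mathbb E[Z^De^Z\mathbb 1\{Z>y\}]\le1/2$. Take $x=1$ in (4) and split at $Z=y$. By $\mathbb P(T\le Z)=1/N$ and (3), we get $N\,\mathbb P(\Delta(v)\le q^\ell)\le e^y+S/2$. This also holds at the root. Thus $S\le2e^y$.

**Part (b).** The claim is trivial at the root. Otherwise, subtract $\mathbb P(T\le Z)$ from (4). Then use $e^{xZ-x^2/2}-1\le xZ_+e^Z$ for $x\le1$, and apply (3).

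**Part (c).** The ratio $\omega(v)/q^\ell$ is at most $\sum_{i\ge1}q^{-i}M_i$, where $M_i$ is the largest absolute value of $b^i$ standard normals. For fixed $p$, the $L^p$ norm of $M_i$ is $O(\sqrt i)$. So each moment of $\omega(v)/q^\ell$ is bounded uniformly in $\ell$ and $h$. This proves (c) at the root.

For a non-root $v$, let $U$ and $O$ be the maxima of $\theta_a-\theta_v$ over the actions below $v$ and over the other actions. Then $\Delta(v)=(O-U)_+$, the variable $O$ is independent of $(U,\omega(v))$, and $\mathbb P(U\ge0)\ge1/2$. By (a), for $y\ge0$,
$$
\mathbb P(O\le y)\le2\,\mathbb P(\Delta(v)\le y)\le C(1+y/q^\ell)^D/N .
$$
If $v$ is optimal, then $O\le\omega(v)$. Hence
$$
\mathbb E\,\omega(v_*)^2\le N\,\mathbb E[\omega(v)^2\mathbb 1\{O\le\omega(v)\}]\le C\,\mathbb E\big[\omega(v)^2(1+\omega(v)/q^\ell)^D\big]\le Cq^{2\ell}.\qquad\square
$$

### A.2 Proof of Lemma 4

All nodes in this proof are nodes of the model, and $\tau_v=\tau_j$ for $v$ at depth $j$. Fix $t$ and $a$, and write $s=s_t(a)$. Let $n_v$ be the number of rounds before $t$ whose action is below $v$.

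**Posterior weights.** For $w\in\mathbb R^{t-1}$, define
$$
W_v=\sum_{i<t:\,A_i\text{ below }v}w_i,\qquad g_v=\mathbb 1\{a\text{ below }v\}-W_v .
$$
Then
$$
\theta_a-\sum_iw_iY_i=\sum_vg_v\xi_v-\sum_iw_i\zeta_i.\tag{5}
$$
The posterior is the same as if the actions had been fixed in advance. In that case, under the model with $\beta=1$, the variance of (5) is
$$
\mathcal E(w)=\sum_v\tau_v^2g_v^2+\sigma^2\sum_iw_i^2.
$$
Therefore $s^2=\min_w\mathcal E(w)$, and $\mu_t(a)=\sum_iw_iY_i$ for the minimizer.

We record one consequence for later use. Let $v$ be the ancestor of $a$ at depth $j$, with $n_v\ge1$. Put weight $1/n_v$ on each round whose action is below $v$. Then $g$ vanishes at depths up to $j$, and its squares sum to at most $2$ at each greater depth. With $\tau_{k+1}=0$, we obtain
$$
s_t(a)\le\sigma/\sqrt{n_v}+\sqrt{2k}\,\tau_{j+1}.\tag{6}
$$

From now on, $w$ is the minimizer. The first-order condition is
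$$
\sigma^2w_i=\phi_{A_i},\qquad\text{where }\ \phi_u=\sum_{v:\,u\text{ below }v}\tau_v^2g_v .
$$
Here $\phi_u$ is the model covariance of $\theta_u$ with the residual (5), which is the posterior covariance of $\theta_u$ and $\theta_a$. The posterior precision matrix of the node parameters is positive definite with nonpositive off-diagonal entries. It can thus be written as $\lambda(I-P)$, where $\lambda>0$ and $P$ is entrywise nonnegative with spectral radius less than $1$. So its inverse is entrywise nonnegative, and $\phi_u\ge0$.

It follows that $w_i\ge0$. Applying $\phi_u\ge0$ at the root also gives $\sum_iw_i\le1$. If $a_j$ is the ancestor of $a$ at depth $j$, then the values $|g_v|$ at that depth sum to at most $2g_{a_j}$. Since $\tau_jg_{a_j}\le s$,
$$
\sum_v\tau_v|g_v|\le2(k+1)s.\tag{7}
$$
Thus the first sum in (5) has absolute value at most $2(k+1)Bs$.

**Noise.** The weights depend on the whole history, so we split the noise into martingales. A node $v$ on the path to $A_i$ is *light in round $i$* if at most $\sigma^2/\tau_v^2$ of the rounds $1,\dots,i$ have their action below $v$. Counts and widths do not increase with depth, so the light nodes form a lower segment of the path.

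Let $F_v$ be the set of rounds before $t$ in which $v$ is light. Then $|F_v|\le\sigma^2/\tau_v^2$. Let $H_u$ be the set of rounds before $t$ in which $u$ is the lowest node on the path that is not light. We have
$$
\sigma^2w_i=\sum_{u:\,i\in H_u}\phi_u+\sum_{v:\,i\in F_v}\tau_v^2g_v .\tag{8}
$$

Whether round $i$ belongs to one of these sets is decided before $\zeta_i$ is drawn. So the noise terms that enter each set, taken in order, are i.i.d. Gaussian. There are at most $4K$ sets and $n$ nonzero sizes. With probability at least $1-8Kne^{-L/2}\ge1-n^{-3}$, every such set $F$ satisfies $|\sum_{i\in F}\zeta_i|\le\sigma\sqrt{L|F|}$ at all times. On this event, (8) gives
$$
\Big|\sum_iw_i\zeta_i\Big|\le\sqrt L\,\Big(\sum_u\frac{\phi_u\sqrt{|H_u|}}{\sigma}+\sum_v\tau_v|g_v|\Big).\tag{9}
$$

To bound the first sum, let $\mathcal E_u$ be the part of $\mathcal E(w)$ that comes from nodes strictly below $u$ and from rounds with actions below $u$. For $i\in H_u$, (8) expresses $\phi_u$ as a sum of at most $k+1$ terms. We square, apply the Cauchy–Schwarz inequality, and sum over $i\in H_u$. Since $|F_v|\tau_v^2\le\sigma^2$, this gives
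$$
\phi_u^2|H_u|\le(k+1)\sigma^2\mathcal E_u .
$$
For the $k+1$ nodes $u$ on the path to $a$, we use $\mathcal E_u\le s^2$. Any other $u$ with $H_u\neq\emptyset$ has $n_u>\sigma^2/\tau_u^2$. Replacing each weight below $u$ by $W_u/n_u$ changes only the part $\mathcal E_u$ of the objective. By minimality,
$$
\mathcal E_u\le W_u^2\big(\sigma^2/n_u+k\tau_u^2\big)\le(k+1)\tau_u^2g_u^2 .
$$
By (7), the first sum in (9) is therefore at most $(k+1)^{3/2}s+2(k+1)^2s$. So (9) is at most $5(k+1)^2\sqrt L\,s$. We add the bound on the first sum in (5) and use $B\ge\sqrt L$ to obtain (1). $\square$

## B. Proofs of the Regret Bounds

### B.1 Proof of Lemma 2

We condition as in the statement. For a child $v$ of $u$ and a leaf $a$ below $v$, consider the sum of the model increments on the path from $v$ to $a$, inclusive. Let $Z_v$ be the maximum of these sums and $J_v$ the maximizing leaf, under the model prior. The function $G_v(z)=\mathbb P(Z_v>z)$ is continuous.

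Let $(Z_{t,v},J_{t,v})$ be the same quantities for the sample in round $t$. Let $\mathcal C_t$ be the set of closed children of $u$. Let $O_t$ be the maximum of $\theta_{t,a}-\theta_{t,u}$ over the leaves that are not below any node of $\mathcal C_t$, or $-\infty$ if there are none.

The likelihood involves only increments at open nodes. Hence, given the history and $O_t$, the pairs $(Z_{t,v},J_{t,v})$ for $v\in\mathcal C_t$ are independent and have their prior laws. When $u$ is open, round $t$ is an opening at $u$ exactly when one of these $Z_{t,v}$ exceeds $O_t$.

Call a round *live* if $u$ is open and has had fewer than $m$ openings before it. Define
$$
T_v(z)=\sum_{t\le n}\mathbb P\big(t\text{ is live},\ v\in\mathcal C_t,\ O_t<z,\ Z_{t,v'}<z\text{ for all }v'\in\mathcal C_t\setminus\{v\}\big).
$$
For $a$ below $v$, the probability in the lemma equals $\mathbb E[T_v(Z_v)\mathbb 1\{J_v=a\}]$.

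Let $\Lambda(z)$ be the sum of the values $G_v(z)$ over the children of $u$, after removing the $2m$ largest values. It is zero if nothing remains. This function is continuous and nonincreasing. We have three bounds on $T_v$.

1. $T_v(z)\le n$.
2. $T_v(z)G_v(z)\le1$. Indeed, a counted round with $Z_{t,v}>z$ opens $v$, and this happens at most once.
3. $T_v(z)\Lambda(z)\le m$. To see this, condition on the history and $O_t$ in a live round with $v\in\mathcal C_t$ and $O_t<z$. At most $m$ children are open, so $\sum_{v'\in\mathcal C_t\setminus\{v\}}G_{v'}(z)\ge\Lambda(z)$. Let $p$ be the probability that none of these children has $Z_{t,v'}>z$. The probability that exactly one does is at least $p\Lambda(z)$, and then the round is an opening at $u$. At most $m$ live rounds are openings at $u$.

Let $\lambda(z)=\max\{1/n,\Lambda(z)/m\}$, which lies in $[1/n,K]$. By the three bounds, we may take
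$$
\pi_{u,a}=\mathbb E\left[\frac{\mathbb 1\{J_v=a\}}{\max\{G_v(Z_v),\lambda(Z_v)\}}\right].
$$

It remains to sum the weights. Partition the real line into the intervals $I_i=\{z:2^i/n\le\lambda(z)<2^{i+1}/n\}$. At most $1+\log_2(nK)$ of them are nonempty. Fix one, and let $z_i$ be its infimum, possibly $-\infty$. By continuity, $\Lambda(z_i)\le m2^{i+1}/n$.

Consider the contribution of the events $\{Z_v\in I_i\}$. Since $G_v(Z_v)$ is uniform on $[0,1]$, each of the $2m$ children with the largest $G_v(z_i)$ contributes at most $\mathbb E\min\{n,1/G_v(Z_v)\}=1+\log n$. The other children contribute at most $\Lambda(z_i)n/2^i\le2m$ in total. Therefore
$$
\sum_a\pi_{u,a}\le2m(2+\log n)(1+\log_2(nK))\le L^2m.\qquad\square
$$

### B.2 Proof of Lemma 3

Let $u_*$ and $v_*$ be the optimal nodes of $\mathcal T$ at heights $\ell$ and $m$. By Lemma 1(b,c), there is a constant $\kappa>0$ such that, with probability at least $1/2$:

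- every suboptimal node at height $m$ has gap at least $\kappa q^m$;
- every suboptimal node at height $\ell-1$ has gap at least $\kappa q^{\ell-1}$;
- $\omega(u_*)\le q^\ell/\kappa$.

Fix such a $\theta$, and let $R$ be the expected regret given $\theta$. We may assume that $R<\kappa nq^m/4$. By Markov's inequality, at least $\lceil n/2\rceil$ rounds then have their action below $v_*$, with probability at least $1/2$. Set
$$
M=\min\Big\{\lceil n/2\rceil,\ 1+\Big\lfloor\frac{\kappa^2\sigma^2}{16q^{2\ell}}\Big\rfloor\Big\}.
$$

Let $v$ be a node at height $m$ that is below a suboptimal child of $u_*$ in $\mathcal T$. There are at least $b^{\ell-m}/2$ such nodes. Call a round *marked* if its action is below $v$ or $v_*$. Let $E$ be the event that there are at least $M$ marked rounds and at least half of the first $M$ have their action below $v$. Define $E_*$ in the same way for $v_*$. Then $\mathbb P_\theta(E)+\mathbb P_\theta(E_*)\ge1/2$.

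Since $\ell'\le m<\ell$, exchanging the subtrees of $v$ and $v_*$ is an automorphism of the flattening. Let $\theta'$ be the resulting mean rewards. By equivariance, $\mathbb P_{\theta'}(E)=\mathbb P_\theta(E_*)$.

The event $E$ is determined before the reward of the $M$-th marked round is seen. The two instances differ only in marked rounds, where their means differ by at most $2q^\ell/\kappa$. By the chain rule, the Kullback–Leibler divergence between the histories stopped at that point, or at the horizon, is at most
$$
(M-1)\,\frac{2q^{2\ell}}{\kappa^2\sigma^2}\le\frac18 .
$$
Pinsker's inequality gives $\mathbb P_\theta(E)\ge\mathbb P_\theta(E_*)-1/4$, and so $\mathbb P_\theta(E)\ge1/8$.

Thus the expected number of rounds with an action below $v$ is at least $M/16$. Summing over $v$ gives
$$
R\ge\frac{b^{\ell-m}}2\cdot\frac M{16}\cdot\kappa q^{\ell-1}\ge c\min\{nq^m,f(\ell,m)\}.
$$
Averaging over $\theta$ finishes the proof. $\square$

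### B.3 Proof of Theorem 5

**Part (a).** Condition on the model. By Lemma 1(a), there is a constant $C_0\ge1$ such that
$$
\mathbb P(\Delta(a)\le\varepsilon)\le C_0\varepsilon^D/K\quad\text{for all actions }a\text{ and all }\varepsilon\ge1.\tag{10}
$$
Set
$$
Q=8C_0L^2(k+1),\qquad R=\frac{q^hX_k}{4L^2Q^{1+\eta}}.
$$
Since $k\le h\le L$ and $\eta<1$, it suffices to prove $\mathcal{BR}(n)\ge cR$. The regret in the first round is $\mathbb E\max_a\theta_a$. This is at least $q^{h-1}/\sqrt\pi$, by considering two actions below different children of the root. So we may assume that $R\ge q^h$.

*Scales.* Define recursively $N_0=1$ and
$$
\varepsilon_j=\Big(\frac K{QN_j}\Big)^\eta,\qquad m_j=\lceil R/\varepsilon_{j-1}\rceil,\qquad N_j=2L^2m_jN_{j-1}.
$$
The $\varepsilon_j$ decrease and $\varepsilon_0\le R$, so $m_j\le2R/\varepsilon_{j-1}$. Let $z_j=4L^2R/\varepsilon_j$. Then $z_0=X_k/Q$ and $z_j/z_{j-1}=(2L^2m_j)^\eta\le z_{j-1}^\eta$. Hence $z_k\le z_0^{1/\alpha^k}$.

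The bound $X_k\le n^{\alpha^k}$ gives $z_k\le n$. The other term in $X_k$, together with $\alpha^{-k}-1\ge\eta$, gives
$$
\varepsilon_0/\varepsilon_k=z_k/z_0\le(X_k/Q)^{\alpha^{-k}-1}\le(K/Q)^\eta=\varepsilon_0 .
$$
We conclude that $n\varepsilon_k\ge R$ and $\varepsilon_k\ge1$.

*Reachable actions.* Stop the process after the first round in which, for some $j\in\{1,\dots,k\}$, a node at depth $j-1$ has its $m_j$-th opening. If this never happens, stop after round $n$.

We claim that for $1\le j\le k$ there are deterministic numbers $x_{j,a}$, with $\sum_ax_{j,a}\le N_j$, such that
$$
\mathbb P(\text{the stopped process takes }a\text{ in an opening at depth less than }j\mid\theta)\le x_{j,a}.\tag{11}
$$
For $j=1$, apply Lemma 2 at the root with $m=m_1$. Now suppose that (11) holds for $j<k$. A node $u$ at depth $j$ becomes open only through an opening at a smaller depth. Given $\theta$, this happens in the stopped process with probability at most $y_u=\sum_{a\text{ below }u}x_{j,a}$.

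Apply Lemma 2 with $m=m_{j+1}$ at each internal node $u$ of depth $j$. Set $x_{j+1,a}=x_{j,a}+y_u\pi_{u,a}$ for the leaves below $u$, and leave the other values unchanged. Then (11) holds for $j+1$, and the new sum is at most $N_j(1+L^2m_{j+1})\le N_{j+1}$.

*Regret.* The numbers $x_{j,a}$ do not depend on $\theta$, so we can combine (10) and (11). In the stopped process, the expected number of openings at depth $j-1$ whose action has gap at most $\varepsilon_{j-1}$ is at most
$$
N_j\,\frac{C_0}{QN_{j-1}}=\frac{2C_0L^2m_j}Q .
$$
So this number reaches $m_j/2$ with probability at most $4C_0L^2/Q$. Every action is first taken in an opening at depth less than $k$. Hence the stopped process takes an action with gap at most $\varepsilon_k$ with probability at most $C_0/Q$.

With probability at least $1/2$, none of these $k+1$ events occurs. Consider that case. If a node at depth $j-1$ triggered the stop, the gaps of its openings sum to at least $m_j\varepsilon_{j-1}/2\ge R/2$. If no node did, the gaps in the $n$ rounds sum to at least $n\varepsilon_k\ge R$. Therefore $\mathcal{BR}(n)\ge R/4$.

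**Part (b).** Let $\ell_0>\dots>\ell_j=0$ be the heights of the flattening. Let $R=\mathcal{BR}(n)/c$, with $c$ from Lemma 3. If $f(\ell_{i-1},\ell_i)\le R$ for all $i$, then $\Phi_k\le R$.

Otherwise, take the first $i$ for which this fails. Let $m$ be the largest integer in $[\ell_i,\ell_{i-1})$ with $f(\ell_{i-1},m)>R$. Lemma 3 gives $nq^m\le R$. Consider the plan $\ell_0,\dots,\ell_{i-1},m+1$, where the last entry is dropped if it equals $\ell_{i-1}$. Each of its steps costs at most $R$, and its final term is $nq^{m+1}\le qR$. Thus $\Phi_k\le qR$. $\square$

### B.4 Proof of Theorem 6

**Part (a).** If the plan has no steps, Lemma 1(c) bounds the regret by $Cnq^h$, as required. Otherwise, rename the number of steps as $k$ and let $\Phi\ge q^h$ be the cost of the plan.

*Good environments.* Call the pair of $\theta$ and the retained set *good* if both of the following hold:

- every increment of $\mathcal T$ is at most $\sqrt L$ standard deviations in absolute value;
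- some retained action $a^\circ$ is below the optimal node at height $\ell_k$.

These conditions fail with probability at most $4Ke^{-L/2}+e^{-L}\le n^{-4}$. By Lemma 1(c) at the root and the Cauchy–Schwarz inequality, bad pairs contribute at most $Cq^h$ to the regret.

For a good pair, $|\theta_v-\theta_u|\le Bq^\ell$ whenever $v$ is below a node $u$ of height $\ell$. So Lemma 4 applies, and all gaps are at most $2Bq^h$. If $\ell_k>0$, let $\varepsilon_0$ be the smallest power of two that is at least $8Bq^{\ell_k}$. If $\ell_k=0$, let it be the power of two in $(1/(2n),1/n]$. In both cases, $\Delta(a^\circ)\le\varepsilon_0/4$ and $n\varepsilon_0\lesssim\Phi$.

*One round.* Let $\rho_t(a)=16\beta\sqrt L\,s_t(a)$. For $\varepsilon\ge\varepsilon_0$, call round $t$ *$\varepsilon$-useful* if $\rho_t(A_t)\ge\max\{\varepsilon,\Delta(A_t)\}$. Let $\mathbb P_t$ denote probability given a good pair and a history for which (1) holds in round $t$. We claim that
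$$
\mathbb P_t(\Delta(A_t)>\varepsilon)\le7\,\mathbb P_t(t\text{ is }\varepsilon\text{-useful})+7n^{-3}.\tag{12}
$$
Except with probability $n^{-3}$, the sample satisfies
$$
|\theta_{t,a}-\theta_a|\le\rho_t(a)/8\quad\text{for all retained }a.\tag{13}
$$

First suppose that some retained $a$ has $\rho_t(a)<\varepsilon$ and $\Delta(a)\le3\varepsilon/8$. Since $\theta_{t,A_t}\ge\theta_{t,a}$, (13) gives $\Delta(A_t)\le\varepsilon/2+\rho_t(A_t)/8$. Then $\Delta(A_t)>\varepsilon$ implies that the round is useful, and (12) follows.

Now suppose that there is no such action. By (1), we have $\theta_{t,a^\circ}\ge\theta_{a^\circ}$ with probability at least $\mathbb P(\mathcal N(0,1)\ge1)>1/7$. On this event, (13) gives $\Delta(A_t)\le\varepsilon/4+\rho_t(A_t)/8$. Our supposition then forces $\rho_t(A_t)\ge\varepsilon$, so the round is useful. Hence the right-hand side of (12) is at least $1$.

*All rounds.* For a power of two $x$, define
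$$
M(x)=\#\{t\le n:\rho_t(A_t)\ge x,\ \Delta(A_t)\le2x\},\qquad I(x)=\mathbb 1\{0<\Delta(a)\le2x\text{ for some }a\}.
$$
Let $\varepsilon\ge\varepsilon_0$ be a power of two. Every $\varepsilon$-useful round is counted by $M(x)$ for some $x\ge\varepsilon$. The rounds with gaps in $(\varepsilon,2\varepsilon]$ cost at most $2\varepsilon I(\varepsilon)\,\#\{t:\Delta(A_t)>\varepsilon\}$. The indicator $I$ is nondecreasing and depends only on $\theta$. We apply (12), add the failure probability of Lemma 4, and sum over $\varepsilon$ to get
$$
\mathcal{BR}(n)\lesssim\Phi+\sum_{x\ge\varepsilon_0}x\,\mathbb E[I(x)M(x)].\tag{14}
$$
Since $s_t(a)\le\sqrt{k+1}\,q^h$, only $x\lesssim q^h$ contribute, and there are $O(L)$ such terms. We show that each is $\lesssim\Phi$.

Fix such an $x$. Let $j$ be the smallest index in $\{1,\dots,k\}$ with $16\beta\sqrt{2kL}\,\tau_{j+1}\le x/2$. Then $x\lesssim\tau_j=q^{\ell_{j-1}}$. This follows from minimality if $j>1$, and from $x\lesssim q^h$ if $j=1$. In a round counted by $M(x)$, (6) shows that the ancestor $v$ of $A_t$ at depth $j$ has $n_v\lesssim\sigma^2/x^2$. The round then increases $n_v$ by one. Hence
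$$
M(x)\lesssim(1+\sigma^2/x^2)\,V,
$$
where $V$ is the number of model nodes at depth $j$ with gap at most $2x$.

Suppose that $x\ge q^{\ell_j}$. Then Lemma 1(a) gives $\mathbb EV\le CL(x/q^{\ell_j})^D$. For $j=k$, this uses that at most $Lb^{h-\ell_k}$ actions are retained, independently of $\theta$. Thus
$$
x\,\mathbb EM(x)\lesssim(x+\sigma^2/x)(x/q^{\ell_j})^D\lesssim f(\ell_{j-1},\ell_j)\le\Phi .
$$
The second step holds because $D>1$ and $x\lesssim q^{\ell_{j-1}}$.

Suppose instead that $x<q^{\ell_j}$. The choice of $j$ forces $j=k$, and $x\ge\varepsilon_0$ then forces $\ell_k=0$. So $x\le1/2$. Now $I(x)V\le2\,\#\{a:0<\Delta(a)\le2x\}$, which has mean at most $Cx$ by Lemma 1(b). Thus
$$
x\,\mathbb E[I(x)M(x)]\lesssim1+\sigma^2\le f(\ell_{k-1},0)\le\Phi .
$$

**Part (b).** Take the plan $\ell_j=h-j$ with $k=h$. Its cost is $\Phi\le b(q^h+\sigma^2)$. Let $s_t(a)$ be the true posterior standard deviation, and put $\beta=1$ in the definition of $\rho_t$. The true widths are at most $\tau_j$, so (6) remains valid.

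Given the history, the sample and $\theta$ are i.i.d. So (13) holds with probability at least $1-2n^{-3}$. If $A_*$ is the optimal action, then (13) gives $\Delta(A_t)\le(\rho_t(A_t)+\rho_t(A_*))/8$. Since $A_t$ and $A_*$ are exchangeable given the history,
$$
\begin{aligned}
\mathbb P(\Delta(A_t)>\varepsilon)&\le2\,\mathbb P\big(A_t\ne A_*,\ \rho_t(A_t)\ge\max\{\varepsilon,\rho_t(A_*)\}\big)+2n^{-3}\\
&\le2\,\mathbb P(A_t\ne A_*,\ t\text{ is }\varepsilon\text{-useful})+6n^{-3}.
\end{aligned}
$$
This gives (14), with $I(x)M(x)$ replaced by the number of rounds counted by $M(x)$ in which $A_t\neq A_*$. That number is at most $I(x)M(x)$, so the bounds in part (a) apply. $\square$

### B.5 Proof of Corollary 7

By Theorems 5 and 6, it is enough to evaluate $\Phi_k$. Let $\nu=1$ if $\sigma\le1$, and $\nu=-1$ if $\sigma=q^h$. Write a plan in terms of $y_i=h-\ell_i$. The cost of step $i$ is between one and two times
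$$
q^{\,h+D(y_i-y_{i-1})-\nu y_{i-1}}.
$$
Define $\psi_0=0$ and $\psi_i=(1+\nu\eta)\psi_{i-1}+\eta$. Then $\psi_i=\nu((1+\nu\eta)^i-1)$, which increases with $i$. Let
$$
r_*=\min\Big\{\frac{\log_qn}{1+\psi_k},\ \frac h{\psi_k}\Big\}.
$$
Note that $q^{r_*}=X_k$ for $\nu=1$, and $q^{r_*}=X_k'$ for $\nu=-1$.

Suppose that a plan with $j\le k$ steps has cost $q^{h+r}$, where necessarily $r\ge0$. Then $y_i\le(1+\nu\eta)y_{i-1}+\eta r$, and so $y_j\le r\psi_k$. Moreover, either $y_j=h$ or $y_j+r\ge\log_qn$. In both cases, $r\ge r_*$.

Conversely, let $y_0=0$ and $y_i=\min\{h,\lceil(1+\nu\eta)y_{i-1}+\eta r_*\rceil\}$ for $i\le k$. This sequence is nondecreasing, because the update is monotone and $y_1\ge y_0$. Deleting repeated values gives a plan whose steps cost at most $2q^{h+r_*+D}=2bq^{h+r_*}$. If $y_k<h$, then $y_k\ge r_*\psi_k$, so $r_*$ equals the first term in its definition. Then $y_k+r_*\ge\log_qn$, and the final term of the cost is at most $q^{h+r_*}$. Therefore
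$$
q^{h+r_*}\le\Phi_k\le2b\,q^{h+r_*}.\qquad\square
$$
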